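# Trading Prescribed Tracking Bounds for Control Authority in Euler–Lagrangian Systems with Known Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasibility conditions for input-constrained tracking of Euler–Lagrangian (EL) systems reserve a control authority $\overline C v^2$ for the Coriolis forces at speed $v$, whatever tracking error is tolerated. This study determines how much of that reserve can be saved by using the prescribed bounds $\epsilon_p$ and $\epsilon_v$ on the position and velocity errors. We consider a constant-velocity reference, at least two degrees of freedom and a Euclidean input bound. The worst case is taken over smooth, known inertia matrices with eigenvalues in $[\underline M,\overline M]$, $\underline M<\overline M$, and Coriolis bound $\overline C$. The least authority stays bounded as $\overline C\to\infty$ if and only if $\epsilon_v\ge(1+\sqrt{\overline M/\underline M})\,v$. For $\epsilon_v\le v/2$, the position bound reduces the reserve in inverse proportion and the velocity bound reduces it exponentially, and the larger of the two requirements prevails. The upper and lower estimates agree up to absolute constants in the prefactor and in the exponent. Finally, for nearly constant inertia, a feedback policy realizes the saving from rest within a prescribed time, under bounded gravity, friction and disturbances.

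## 1 Introduction

A prescribed-time prescribed-bound (PTPB) controller keeps the tracking error inside user-defined bounds from a user-defined time onwards. Under input constraints, this is possible only with sufficient control authority. Kashyap, Jagtap and Keshavan [1] estimate that authority for EL systems from bounds on the system matrices. At high speed, the leading term of their estimate is the Coriolis bound multiplied by the square of the velocity limit.

The prescribed error bounds do not appear in this estimate. Yet a system that may deviate from its reference need not cancel the Coriolis force, and can partly yield to it. This raises the question studied here: *how much control authority do the prescribed bounds buy?*

**Table 1.** Qualitative comparison with related studies.

| Studies | Approximation-free | Input constraints | Error bounds traded against the Coriolis term | Lower bound for every motion within the error bounds |
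|---|---|---|---|---|
| [1]–[4] | ✓ | ✓ | ✗ | ✗ |
| [5], [6] | ✗ | ✓ | ✗ | ✗ |
| [7]–[9] | – | no input | ✗ | ✗ |
| This study | ✗ | ✓ | ✓ | ✓ |

### 1.1 Background

The studies [1]–[4] derive sufficient feasibility conditions in which the input dominates a worst-case bound on the drift. For known models, Shin and McKay compute time-optimal motions along a given path [5] and use geodesics of the inertia metric as near-optimal paths [6].

The closest mathematical results concern motion without control. Morse [7] and Hedlund [8] showed that minimizing geodesics on closed surfaces of positive genus stay within a bounded distance of geodesics of constant curvature. These results control position only. Khanin, Khmelev and Sobolevskii [9] considered a time-dependent potential that is bounded together with its gradient. For quadratic kinetic energy, they proved that the speed of an action minimizer grows at most logarithmically with the horizon, and that this rate is attained.

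Our upper estimate is a controlled counterpart of the logarithmic bound in [9]. It combines a norm penalty, as in Ekeland's principle [10], with a mean-oscillation estimate of John–Nirenberg type [11]. A fast minimizer gives no lower bound on the authority, however, because a controller may choose another trajectory. The main step of this study is to construct an inertia that deflects *every* weakly forced motion. Its nested rotations are in the spirit of John's work on rotation under small strain [12].

### 1.2 Contributions

To our knowledge, the dependence of the necessary authority on the two prescribed bounds has not been determined before. The contributions are the following.

1. For constant-velocity tracking with $\epsilon_v\le v/2$, the worst-case authority is estimated from both sides. The dependence on $\epsilon_v$ is exponential (Theorem 1).
2. For the same task and every ratio $\overline M/\underline M>1$, the exact velocity bound is found at which the authority ceases to grow with $\overline C$ (Theorem 2).
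3. For known, nearly constant inertia and general bounded references, a policy achieves PTPB tracking from rest under a feasibility condition with a reduced Coriolis term (Theorem 3).

Section 2 formulates the problem and Section 3 gives the feasibility analysis. Section 4 presents the control design. Section 5 discusses the results and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notations:* The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and the essential supremum over time by $\|\cdot\|_\infty$. The first coordinate vector is $\mathbf i$. In the plane,
$$\mathbf t(\theta)=(\cos\theta,\sin\theta),\qquad \mathbf n(\theta)=(-\sin\theta,\cos\theta),\qquad \operatorname{curl}W=\partial_1W_2-\partial_2W_1 .$$
A *motion* is a curve with locally Lipschitz velocity. The *heading* of a planar motion with nonzero velocity is a continuous real function $\theta$ with $\dot q=\|\dot q\|\,\mathbf t(\theta)$.

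**Definition 1.** A motion $q$ satisfies the *PTPB specification* $(T,\epsilon_p,\epsilon_v)$ for a reference $q_r$ if
$$\|q(t)-q_r(t)\|\le\epsilon_p,\qquad \|\dot q(t)-\dot q_r(t)\|\le\epsilon_v\qquad\text{for all } t\ge T. \tag{1}$$

The stability analysis in [1] produces these two bounds separately and then combines them into one radius. We keep them apart.

### 2.2 Problem Statement

Consider the EL system
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad q\in\mathbb R^n,\quad n\ge2. \tag{2}$$
Here $M$ is smooth and symmetric, and $C$ is formed from its Christoffel symbols, so that $\dot M-2C$ is skew-symmetric. Fix $0<\underline M<\overline M$ and $\overline C>0$. Let $\mathcal M$ be the class of inertia matrices with the following properties, as in [1].

**Property 1.** $\underline M I\le M(q)\le\overline M I$ for all $q$.

**Property 2.** $\|C(q,\dot q)\|\le\overline C\|\dot q\|$ for all $q,\dot q$.

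The *force* of a motion is $\tau_M[q]=M(q)\ddot q+C(q,\dot q)\dot q$. It equals the input when $G=F=d=0$.

**Problem 1.** For $q_r(t)=vt\,\mathbf i$ and $v,\epsilon_p,\epsilon_v>0$, determine
$$u_{\min}=\sup_{M\in\mathcal M}\ \inf\Big\{\|\tau_M[q]\|_\infty:\ T\ge0,\ q\text{ is a motion on }[T,\infty)\text{ satisfying (1)}\Big\}.$$

The motion, including its state at time $T$, is chosen with full knowledge of $M$. Lower bounds on $u_{\min}$ therefore apply to every controller, approximation-free or not. Exact tracking gives $u_{\min}\le\overline Cv^2$. The answer involves the quantities
$$\Delta=\overline M-\underline M,\qquad \delta=\frac{\Delta}{\underline M},\qquad k=\sqrt{\overline M/\underline M},\qquad K=\frac{\epsilon_v}{(v+\epsilon_v)\sqrt\delta}. \tag{3}$$

**Remark 1 (scaling).** Replace $M$ by $\mu M(\cdot/\ell)$ and $q(t)$ by $\ell q(\lambda t/\ell)$. Then velocities are multiplied by $\lambda$, forces by $\mu\lambda^2/\ell$, and the Coriolis bound by $\mu/\ell$.

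**Remark 2 (compactness).** Fix $M\in\mathcal M$, and consider motions on expanding intervals with uniformly bounded tracking errors, velocities and forces. Their accelerations are uniformly bounded. A subsequence therefore converges locally in $C^1$, with weak-$*$ convergence of the forces, and the limit obeys the same bounds. In particular, any authority below $u_{\min}$ already fails, for some $M$, on a finite stretch of the reference.

**Remark 3 (planar inertia).** The lower bounds use $M=\operatorname{diag}(m,m,\overline M,\dots,\overline M)$ with $m=m(q_1,q_2)$. The first two coordinates, again written $q$, then have the force
$$\tau=m\ddot q+(\nabla m\cdot\dot q)\dot q-\tfrac12\|\dot q\|^2\nabla m . \tag{4}$$
The only nonzero block of $C$ is $\frac12[(\nabla m\cdot\dot q)I+\dot q\nabla m^\top-\nabla m\,\dot q^\top]$, whose norm is $\frac12\|\nabla m\|\|\dot q\|$. Property 2 thus holds whenever $\|\nabla m\|\le2\overline C$.

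## 3 Feasibility Analysis

The first lemma supplies a motion that uses the error bounds to avoid most of the Coriolis force. It holds for general references.

**Lemma 1.** *Let $M\in\mathcal M$, and let $r:\mathbb R\to\mathbb R^n$ be a motion with $\|\dot r\|\le v$ and $\|\ddot r\|\le a$. Suppose that $K\ge9$ and*
$$g\ge\max\Big\{\frac{4\Delta v^2}{\epsilon_p},\ (\overline Cv^2+\Delta a)\exp(9-K)\Big\}. \tag{5}$$
*Then there is a motion $\bar q$ on $\mathbb R$ with*
$$\|\tau_M[\bar q]-\underline M\ddot r\|_\infty\le g,\qquad \|\bar q-r\|_\infty<\epsilon_p,\qquad \|\dot{\bar q}-\dot r\|_\infty<\epsilon_v .$$
*If $r$ is constant on $(-\infty,T_0]$, then $\bar q=r$ on $(-\infty,\,T_0-8v\sqrt{\underline M\Delta}/g]$.*

The proof is given in Appendix A.1. The second lemma supplies a nearly constant inertia in which no weakly forced motion can keep its heading.

**Lemma 2.** *There is an absolute constant $A\ge3$ with the following property. Let $0<\gamma\le1/A$, $\theta_*>0$ and $N=\lceil2\theta_*/\gamma\rceil+4$. Then there are a length $L$ and a smooth doubly periodic function $w$ on $\mathbb R^2$ with*
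$$|w-1|\le A\gamma^2,\qquad \|\nabla w\|\le\gamma A^N ,$$
*such that, for all $m_0,s_0>0$, no planar motion with inertia $m=m_0w$ can increase $q_1$ by $L$ while satisfying*
$$\|\dot q\|\ge s_0,\qquad |\theta|\le\theta_*,\qquad \|\tau\|\le m_0s_0^2\,\gamma A^{-N}.$$

The proof is given in Appendix A.2. The two lemmas lead to the following law.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ and $\epsilon_v\le v/2$,*
$$c_1\min\Big\{\overline C,\ \max\Big(\frac{\Delta}{\epsilon_p},\ \overline C\exp(-c_2K)\Big)\Big\}\ \le\ \frac{u_{\min}}{v^2}\ \le\ \min\Big\{\overline C,\ \max\Big(\frac{4\Delta}{\epsilon_p},\ \overline C\exp(9-K)\Big)\Big\}.$$

The proof is given in Appendix A.3. In this range the coefficient of $\overline C$ can be very small, but it never vanishes. The next theorem identifies exactly where it does.

**Theorem 2.** *Let $n\ge2$.*

*(i) If $\epsilon_v<(1+k)v$, there is $c>0$, depending only on $k$ and $\epsilon_v/v$, such that for all $\epsilon_p$ and $\overline C$,*
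$$c\,\overline Cv^2\le u_{\min}\le\overline Cv^2 .$$

*(ii) If $\epsilon_v\ge(1+k)v$, there is $c_k<\infty$, depending only on $k$, such that*
$$v^2\min\Big\{\overline C,\frac{\Delta}{8\epsilon_p}\Big\}\le u_{\min}\le v^2\min\Big\{\overline C,\frac{c_k\Delta}{\epsilon_p}\Big\}.$$

*Hence $u_{\min}$ stays bounded as $\overline C\to\infty$ if and only if $\epsilon_v\ge(1+\sqrt{\overline M/\underline M})\,v$.*

The proof is given in Appendix A.4.

**Remark 4.** As $\overline M/\underline M\to1$, the threshold tends to $2v$, although a constant inertia can track the reference exactly with no force. However small the variation of the inertia, a guarantee that is independent of $\overline C$ must allow the system to move backwards at the full reference speed.

**Remark 5.** Take $\tau=0$ and $\theta_*<\pi/2$ in Lemma 2. This gives smooth periodic metrics, arbitrarily close to the flat metric in the uniform norm, in which no geodesic ray keeps its heading in $[-\theta_*,\theta_*]$. The conclusion covers all geodesics, whereas the examples in [9] concern minimizers.

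## 4 Control Design

Problem 1 concerns the authority needed to remain within the bounds. This section includes the transient and the other terms of (2).

### 4.1 Controller Design

**Assumption 1.** The inertia $M\in\mathcal M$ is known. The maps $G,F$ are locally Lipschitz and $d$ is measurable. They are unknown but satisfy $\|G\|\le\overline G$, $\|F(\dot q)\|\le\overline F\|\dot q\|$ and $\|d\|\le\overline d$ with known constants.

**Assumption 2.** The system starts at rest at $q_0$ at time $0$, and $q_r,\dot q_r,\ddot q_r$ are bounded.

Choose $0<T_0<T$ and a motion $r$ that equals $q_0$ up to time $T_0$ and equals $q_r$ from time $T$. The time-based generator of [1], applied on $[T_0,T]$, is one such choice. Let $v$ and $a$ bound the speed and acceleration of $r$, and let $\bar q$ be given by Lemma 1.

For gains $k_p,\varpi>0$, define $\tilde q=q-\bar q$ and the filtered error $\chi=\dot{\tilde q}+k_p\tilde q$. The policy has the passivity-based form of Slotine and Li [13]:
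$$u=M(q)(\ddot{\bar q}-k_p\dot{\tilde q})+C(q,\dot q)(\dot{\bar q}-k_p\tilde q)-\frac{\varrho\,\chi}{\max\{\varpi,\|\chi\|\}},\qquad \varrho=\overline G+\overline F(v+\epsilon_v)+\overline d . \tag{6}$$

### 4.2 Stability Analysis

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $K\ge9$, that $g$ satisfies (5), and that*
$$T_0\ge\frac{8v\sqrt{\underline M\Delta}}{g},\qquad u^*>\underline Ma+g+\varrho .$$
*For all sufficiently small $\varpi$, the policy (6) gives $\|u\|_\infty\le u^*$, and*
$$\|q-r\|\le\epsilon_p,\qquad\|\dot q-\dot r\|\le\epsilon_v\qquad\text{for all }t\ge0 .$$
*In particular, (1) holds, and so does every state constraint that contains this tube around $r$.*

*Proof:* By Lemma 1, $\tilde q(0)=\chi(0)=0$. Substituting (6) into (2) and using skew-symmetry gives
$$\frac{d}{dt}\Big(\frac12\chi^\top M\chi\Big)=-\frac{\varrho\|\chi\|^2}{\max\{\varpi,\|\chi\|\}}-\chi^\top(G+F+d).$$
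While $\|\dot q\|\le v+\epsilon_v$, the right side is nonpositive whenever $\|\chi\|\ge\varpi$. Hence $\chi^\top M\chi\le\overline M\varpi^2$, and
$$\|\chi\|\le k\varpi,\qquad\|\tilde q\|\le k\varpi/k_p,\qquad\|\dot{\tilde q}\|\le2k\varpi .$$
The error bounds in Lemma 1 are strict. For small $\varpi$ they therefore hold strictly for $q$ as well, so the condition $\|\dot q\|\le v+\epsilon_v$ is never lost.

Finally, $\bar q,\dot{\bar q},\ddot{\bar q}$ are bounded. The first two terms of (6) thus converge uniformly to $\tau_M[\bar q]$ as $\varpi\to0$, and $\|u\|_\infty\le\underline Ma+g+\varrho+o(1)$. ∎

## 5 Results and Discussion

### 5.1 Operating Regimes

Theorem 1 identifies a length scale $\Delta/\overline C$ and a velocity scale $v\sqrt\delta$. If either prescribed bound is below its scale, a fixed fraction of $\overline Cv^2$ is necessary even when the model is known. In that regime, the Coriolis term in the feasibility condition of [1] has the correct order.

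Now let $\lambda>0$ be small and $\epsilon_v\le v/2$. Up to absolute constants, the authority $\lambda\overline Cv^2$ suffices if and only if
$$\epsilon_p\gtrsim\frac{\Delta}{\lambda\overline C}\qquad\text{and}\qquad\epsilon_v\gtrsim v\sqrt\delta\,\log\frac1\lambda .$$
For example, $\delta=10^{-4}$ and $\epsilon_v=v/4$ give $K=20$, and so
$$u_{\min}\le v^2\max\{4\Delta/\epsilon_p,\ 2\cdot10^{-5}\,\overline C\}.$$

### 5.2 Scope

The saving concerns inertia that varies on lengths shorter than $\epsilon_p$. The exponential upper estimate improves on exact tracking only when $K>9$, which requires small $\delta$. Theorem 2 holds for every $\delta>0$.

The lower bounds are worst cases over the whole class $\mathcal M$. They show what can be guaranteed from $\underline M$, $\overline M$ and $\overline C$, and we do not claim that the extremal inertias belong to serial manipulators. For box constraints on the input, the upper bounds apply to the inscribed ball and the lower bounds to the circumscribed ball, both centred at the origin.

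## 6 Conclusion

For constant-velocity tracking with known inertia, the position bound buys control authority in inverse proportion, and a velocity bound $\epsilon_v\le v/2$ buys it exponentially. The worst-case authority ceases to grow with the Coriolis bound exactly at $\epsilon_v=(1+\sqrt{\overline M/\underline M})\,v$. The best constant in the exponent of Theorem 1 lies between $1$ and $c_2$ and is not determined here.

## Appendix A: Proofs for Lemmas and Theorems

### A.1 Proof for Lemma 1

Since $K\ge9$, we have $\delta<1$. Choose units in which $\underline M=g=v\sqrt\delta=1$. The unit of length is then $\Delta v^2/g$, and the unit of time is $v\sqrt{\underline M\Delta}/g$.

*Force.* For large $X$, write $q=r+e$ and minimize
$$\int_{-X}^{X}\Big(\tfrac12\|\dot e\|^2+\tfrac12\dot q^\top(M(q)-I)\dot q+\|e\|\Big)dt$$
over $e\in H^1_0(-X,X)$. A minimizer exists, because the integrand is nonnegative, and is convex and coercive in $\dot e$.

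The penalty $\|e\|$ is 1-Lipschitz. The first variation of the other two terms in a direction $\varphi$ is therefore at most $\int\|\varphi\|$ in absolute value. By duality, in the sense of distributions,
$$\frac{d}{dt}(M\dot q)-\tfrac12\nabla_q(\dot q^\top M\dot q)-\ddot r=\xi,\qquad\|\xi\|_\infty\le1 .$$
It follows that $M\dot q\in W^{1,1}$. Thus $\dot q$ is bounded, and the same equation shows that it is Lipschitz. Hence $\tau_M[q]=\ddot r+\xi$.

Let $f$ agree with $e$ at the ends of a subinterval. Minimality and $0\le M-I\le\delta I$ give, on that subinterval,
$$\int\Big(\tfrac12\|\dot e\|^2+\|e\|\Big)\le\int\Big(\tfrac12\|\dot f\|^2+\tfrac\delta2\|\dot r+\dot f\|^2+\|f\|\Big)\le\int\Big(\tfrac32\|\dot f\|^2+1+\|f\|\Big). \tag{7}$$

*Position error.* Consider a component of $\{\|e\|>1\}$ of duration $h$, on which $\|e\|$ has maximum $H$.

If $h\le\sqrt2$, take $f$ affine. Then (7) gives $2(H-1)^2/h+h\le6/h+2h$, so $H\le3$.

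If $h>\sqrt2$, let $f$ move linearly to zero in time $1/\sqrt2$, wait, and move linearly to the final value in time $1/\sqrt2$. The right side of (7) equals $h+7/\sqrt2<h+5$. The left side is at least
$$h+\int\sqrt{2(\|e\|-1)}\,\|\dot e\|\,dt\ \ge\ h+\tfrac{4\sqrt2}{3}(H-1)^{3/2},$$
which exceeds $h+5$ if $H\ge3$. Therefore $\|e\|_\infty\le3$. In the original units this reads $\|e\|_\infty\le3\Delta v^2/g\le\frac34\epsilon_p$.

*Velocity error.* Put
$$V=\|\dot e\|_\infty,\qquad\sigma=\sqrt\delta\,(v+V)=\frac{v+V}{v}\ge1,\qquad\beta=1+\overline Cv^2+\Delta a .$$
From $M\ddot e=\xi-C\dot q-(M-I)\ddot r$ we get $\|\ddot e\|_\infty\le\sigma^2\beta$.

Fix $t$. Reversing time if necessary, assume $[t,t+2]\subset[-X,X]$. For $0<h\le2$, define
$$\mu(h)=\frac{e(t+h)-e(t)}{h},\qquad Q(h)=\int_0^h\|\dot e(t+s)-\mu(h)\|^2ds .$$
Apply the first inequality of (7) on $[t,t+h]$ with $f$ affine. Together with Wirtinger's inequality, it gives
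$$\tfrac12Q\le\tfrac12\sigma^2h+\int\|e-f\|\le\tfrac12\sigma^2h+\frac{h^{3/2}}{\pi}\sqrt Q .$$
Hence $\sqrt{Q/h}\le\sigma+\frac23h$.

Differentiation gives $h\mu'(h)=\dot e(t+h)-\mu(h)$ and $Q'(h)=\|h\mu'(h)\|^2$. By the Cauchy–Schwarz inequality,
$$\Psi(h):=\int_0^h s\|\mu'(s)\|\,ds\le\sqrt{hQ(h)}\le\sigma h+\tfrac23h^2 .$$
Set $h_1=2/\sigma$ and $h_0=h_1/\beta$. Integration by parts gives
$$\|\mu(h_1)-\mu(h_0)\|\le\int_{h_0}^{h_1}\frac{\Psi'(h)}{h}\,dh\le\sigma(1+\log\beta)+\tfrac43h_1 .$$
In addition,
$$\|\mu(h_1)\|\le\frac{6}{h_1}=3\sigma,\qquad\|\dot e(t)-\mu(h_0)\|\le\tfrac12\sigma^2\beta h_0=\sigma,\qquad h_1\le2\sigma .$$
Adding these estimates yields $V\le\sigma(8+\log\beta)$.

By (5), $\beta\le1+\exp(K-9)\le2\exp(K-9)$. Consequently,
$$\frac{V}{v+V}\le\sqrt\delta\,(K-1+\log2)<\frac{\epsilon_v}{v+\epsilon_v}.$$
Thus $V<\epsilon_v$, with a margin independent of $X$.

*Initial rest.* Suppose that $r$ is constant up to $T_0$, and take $X\ge|T_0|+11$. Let
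$$\Phi(t)=\int_{-X}^t\Big(\tfrac12\|\dot e\|^2+\|e\|\Big).$$
For $t\in[T_0-8,T_0]$, set $h=\sqrt{2\|e(t)\|}<3$. Let $f$ vanish on $[-X,t-h]$ and then move linearly to $e(t)$. Since $\dot r=0$ there, the first inequality of (7) gives $\Phi(t)\le\sqrt2\,\|e(t)\|^{3/2}$.

It follows that $\Phi'\ge\|e\|\ge2^{-1/3}\Phi^{2/3}$. If $\Phi(T_0-8)>0$, integration gives $\Phi(T_0)^{1/3}\ge\frac83\,2^{-1/3}>2$. This contradicts $\Phi(T_0)^{1/3}\le2^{1/6}\sqrt3<2$. Hence $e=0$ up to time $T_0-8$.

Letting $X\to\infty$ as in Remark 2 completes the proof. ∎

### A.2 Proof for Lemma 2

We construct a vector field $W$ of nearly unit length and put $w=\|W\|^2$. Its angle acts as a barrier for the heading wherever its curl is positive. All negative curl is confined to small cores in which the angle exceeds $\theta_*$.

Throughout, $\gamma$ is smaller than an absolute constant. The constants in $O(\cdot)$ and $2^{O(N)}$ are absolute, and $A$ is chosen last.

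*Step 1: a gradient field that turns by $N\gamma$.* For $0\le j\le N$, put $\mathbf t_j=\mathbf t(j\gamma)$, $\mathbf n_j=\mathbf n(j\gamma)$ and
$$x_j=4^j\,q\cdot\mathbf t_j,\qquad y_j=4^j\gamma^{-1}q\cdot\mathbf n_j,\qquad R_j=\{|x_j|\le1,\ |y_j|\le1\}.$$
These coordinates satisfy
$$4x_j=x_{j+1}\cos\gamma-y_{j+1}\gamma\sin\gamma,\qquad 4y_j=x_{j+1}\gamma^{-1}\sin\gamma+y_{j+1}\cos\gamma .$$
Hence $|x_j|,|y_j|\le\frac12$ on $R_{j+1}$.

Fix $\psi\in C_c^\infty((-1,1)^2)$ with $\psi=1$ on $[-\frac12,\frac12]^2$, and define
$$S(q)=q_1+\sum_{j=0}^{N-1}\psi(x_j,y_j)\,(\mathbf t_{j+1}-\mathbf t_j)\cdot q,\qquad Y=\nabla S .$$
The $j$th summand equals $4^{-j}\gamma^2f(x_j,y_j)$, where
$$f(x,y)=\psi(x,y)\Big(\frac{\cos\gamma-1}{\gamma^2}\,x+\frac{\sin\gamma}{\gamma}\,y\Big)$$
has $C^2$ norm $O(1)$. By the nesting, $Y=\mathbf t_0$ outside $R_0$ and $Y=\mathbf t_N$ on $R_N$. In between,
$$Y=(1+\gamma^2f_x)\,\mathbf t_j+\gamma f_y\,\mathbf n_j\qquad\text{on }R_j\setminus R_{j+1}.$$
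There $\|Y\|^2=1+\gamma^2(2f_x+f_y^2+\gamma^2f_x^2)$. Therefore, everywhere,
$$\|Y\|^2=1+O(\gamma^2),\qquad\nabla\|Y\|^2=O(4^N\gamma),\qquad\nabla Y=O(4^N). \tag{8}$$
On $R_j\setminus R_{j+1}$, the continuous angle of $Y$ is $\vartheta=j\gamma+\arctan\frac{\gamma f_y}{1+\gamma^2f_x}$. Thus $\vartheta=0$ outside $R_0$, $\vartheta=N\gamma$ on $R_N$, and $\vartheta=O(N\gamma)$ everywhere.

*Step 2: a slowly rotating lattice of copies.* For a large integer $J$, let
$$\alpha(q_1)=(\theta_*+2\gamma)\cos\frac{\pi(q_1-2)}{4J},\qquad\text{so that }|\alpha|\le N\gamma/2 .$$
Tile the plane by the cells $p+[-2,2]\times[-N\gamma,N\gamma]$, where $p\in4\mathbb Z\times2N\gamma\mathbb Z$. Let $\mathcal R_\alpha$ denote rotation by $\alpha$. On the cell with centre $p$, define
$$U(q)=\mathcal R_{\alpha(q_1)}\,Y\big(\mathcal R_{-\alpha(q_1)}(q-p)\big).$$
For each value of $\alpha$, the rotated copy of $R_0$ lies in the interior of its cell. Hence $U=\mathbf t(\alpha(q_1))$ near the cell boundaries, and $U$ is smooth and doubly periodic. Its angle is $\alpha+\vartheta$, so $U_2=O(N\gamma)$.

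Put $r_0=4^{-N}/(2N)$, and call $p+[-r_0,r_0]\times[-\gamma r_0,\gamma r_0]$ the *core* of the cell. For $q$ in the core and $\phi=\alpha+N\gamma$,
$$|(q-p)\cdot\mathbf t(\phi)|\le2r_0,\qquad|(q-p)\cdot\mathbf n(\phi)|\le2N\gamma r_0 .$$
So $\mathcal R_{-\alpha}(q-p)\in R_N$, and the angle of $U$ there is $\alpha+N\gamma\ge\theta_*+2\gamma$.

With $\alpha$ frozen, $U$ is a gradient and satisfies (8). The dependence of $\alpha$ on $q_1$ adds terms of size $O(4^N\sup|\alpha'|)$ to the first derivatives. These tend to zero as $J\to\infty$.

*Step 3: positive curl outside the cores.* Choose smooth nonnegative functions $b_1(q_1)$ and $b_2(q_2)$ of mean one, with periods $4$ and $2N\gamma$, supported in the two projections of the cores. Rescaling a fixed bump gives $b_1,|b_1'|,b_2\le2^{O(N)}$. The periodic field
$$Z=\Big(-b_1(q_1)\int_0^{q_2}(1-b_2),\ \ \int_0^{q_1}(1-b_1)\Big)$$
has $\operatorname{curl}Z=1-b_1b_2$, which equals one outside the cores. It also satisfies
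$$|Z_1|\le\gamma2^{O(N)},\qquad|Z_2|\le4,\qquad\|\nabla Z\|\le2^{O(N)}.$$
Since $U_2=O(N\gamma)$, we obtain $|U\cdot Z|\le\gamma2^{O(N)}$.

Take $\kappa=\gamma A_0^{-N}$, with an absolute constant $A_0$ so large that $\kappa\|Z\|\le\gamma/4$ and $\kappa|U\cdot Z|\le\gamma^2$. Then take $J$ so large that the additional terms of Step 2, including $\operatorname{curl}U$, are at most $\kappa/2$ in size. Define
$$W=U+\kappa Z=\rho\,\mathbf t(\Theta),\qquad w=\rho^2=\|U\|^2+2\kappa\,U\cdot Z+\kappa^2\|Z\|^2 .$$
The preceding bounds give $w=1+O(\gamma^2)$ and $\|\nabla w\|\le\gamma2^{O(N)}$. In particular, $\rho\ge\frac12$. The smooth angle $\Theta$ can be chosen within $\gamma$ of the angle of $U$. Consequently:

- (a) $\Theta>\theta_*$ on the cores and on the lines $q_1\in2+8J\mathbb Z$;
- (b) $\Theta<-\theta_*$ on the lines $q_1\in2+4J+8J\mathbb Z$;
- (c) $\operatorname{curl}W\ge\kappa/2$ outside the cores.

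*Step 4: the barrier.* Set $L=12J$. Suppose that a motion increases $q_1$ by $L$, with speed $s\ge s_0$, heading $|\theta|\le\theta_*$ and force $\|\tau\|\le m_0s_0^2\kappa/8$.

The motion meets a line in (a) and later a line in (b). Between these times, $\Theta(q)-\theta$ passes from positive to negative values. Let $t_*$ be its first zero. By (a), $q(t_*)$ lies outside the cores.

The normal component of (4) gives, almost everywhere,
$$\frac{d}{dt}\big(\Theta(q)-\theta\big)=s\Big[\nabla\Theta\cdot\mathbf t(\theta)-\frac{\nabla\rho\cdot\mathbf n(\theta)}{\rho}\Big]-\frac{\tau\cdot\mathbf n(\theta)}{m_0\rho^2s}.$$
Direct differentiation also gives
$$\operatorname{curl}W=\rho\,\nabla\Theta\cdot\mathbf t(\Theta)-\nabla\rho\cdot\mathbf n(\Theta).$$
The bracket is continuous in time. At $t_*$ it equals $\rho^{-1}\operatorname{curl}W$, which is at least $\kappa/(2\rho)$ by (c). The force term has absolute value at most $s\kappa/(8\rho^2)\le s\kappa/(4\rho)$.

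Thus $\Theta(q)-\theta$ is strictly increasing near $t_*$, which contradicts its positivity just before $t_*$. Choosing $A\ge8A_0$ large enough to absorb the other absolute constants proves the lemma. ∎

### A.3 Proof for Theorem 1

*Upper bound.* Exact tracking gives $u_{\min}\le\overline Cv^2$, which is the assertion when $K<9$. For $K\ge9$, apply in addition Lemma 1 with $r=q_r$ and $a=0$.

*Lower bound from the position error.* Let $\mu=\min\{2\overline C,\Delta/(4\epsilon_p)\}$. Choose a smooth $m=m(q_2)$ with values in $[\underline M,\overline M]$, such that $0\le m'\le\mu$ everywhere and $m'=\mu$ on $[-\epsilon_p,\epsilon_p]$. Along any motion satisfying (1), equation (4) gives
$$\frac{d}{dt}(m\dot q_2)=\tau_2+\frac\mu2(\dot q_1^2+\dot q_2^2).$$
The momentum $m\dot q_2$ is bounded, and the time average of $\dot q_1$ tends to $v$. Averaging and using Jensen's inequality gives, for every $\epsilon_v$,
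$$u_{\min}\ge\frac{\mu v^2}{2}=v^2\min\Big\{\overline C,\frac{\Delta}{8\epsilon_p}\Big\}. \tag{9}$$

*Lower bound from the velocity error.* Let $\delta'=\min\{\delta,1\}$, and apply Lemma 2 with $\gamma=\sqrt{\delta'}/A$ and $\theta_*=2\epsilon_v/v$. Then $|w-1|\le\delta'/3$. Define
$$m(q)=m_0\,w(q/\ell),\qquad m_0=\frac{\underline M}{1-\delta'/3},\qquad\ell=\frac{m_0\gamma A^N}{2\overline C}.$$
This inertia satisfies $\underline M\le m\le(1+\delta')\underline M\le\overline M$ and $\|\nabla m\|\le2\overline C$.

Since $\epsilon_v\le v/2$, the planar part of a motion satisfying (1) has $\dot q_1\ge v/2$ and $|\theta|\le\arcsin(\epsilon_v/v)\le\theta_*$. By Lemma 2 and Remark 1,
$$\|\tau\|_\infty>\frac{m_0(v/2)^2\gamma A^{-N}}{\ell}=\tfrac12\,\overline Cv^2A^{-2N}.$$
Moreover,
$$N\le\frac{4A\epsilon_v}{v\sqrt{\delta'}}+5\le6AK+2A+5 .$$
Hence $u_{\min}\ge c_1\overline Cv^2\exp(-c_2K)$ with absolute constants, and we may take $c_1\le1/8$. The larger of this bound and (9) gives the assertion. ∎

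### A.4 Proof for Theorem 2

Normalize $\underline M=v=1$, so that $\overline M=k^2$.

*Part (i).* It suffices to find a smooth doubly periodic $m$ with values in $[1,k^2]$ and a number $u_0>0$, both depending only on $k$ and $\epsilon_v$, with the following property. No motion with $\|\tau\|_\infty\le u_0$ has bounded position error and velocity error at most $\epsilon_v$. Rescaling space as in Remark 1 then gives $c=2u_0/\sup\|\nabla m\|$.

Choose $s_0$ with $\max\{0,\epsilon_v-1\}<s_0<k$. Choose $\eta>0$ with
$$1+\eta\le k^2,\qquad k(1+\eta)^{-3/2}>s_0 .$$
Apply Lemma 2 with $\theta_*=\pi$, taking $\gamma$ and $m_0$ such that $1\le m_0w\le1+\eta$.

For a large $P$, let $m$ be $P$-periodic in $q_1$. Set $m=m_0w$ on the light slab $0\le q_1\le L$, and $m=k^2$ on the heavy slab $L+1\le q_1\le P-1$. Between the slabs, interpolate by smooth convex combinations.

Suppose that a motion with the stated bounds exists, and consider its planar part. By (4), the quantity $E=\sqrt m\,\|\dot q\|$ satisfies $|\dot E|\le u_0$. For large $j$, let $t_j$ be the first time at which $q_1=jP$. The position error is bounded, so $t_j-jP$ is bounded. Hence $t_{j+1}-t_j\le(1+\eta)P$ for some $j$.

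The motion crosses a heavy slab during this interval. Therefore, throughout the interval,
$$E\ge\frac{k(P-L-2)}{(1+\eta)P}-(1+\eta)Pu_0 .$$
Take $P$ large and then $u_0$ small, so that the right side is at least $s_0\sqrt{1+\eta}$ and $u_0\le m_0s_0^2\gamma A^{-N}$.

On a subinterval, the motion crosses a light slab without leaving it, and its speed there is at least $s_0$. It never points in the direction $-\mathbf i$, since its velocity error would then be at least $1+s_0>\epsilon_v$. Its heading can thus be taken in $(-\pi,\pi)$. This contradicts Lemma 2.

*Part (ii).* The lower bound is (9), and exact tracking gives $u_{\min}\le\overline C$. For every $M\in\mathcal M$, we construct a motion of speed at most $k$ whose position error and force are bounded in terms of $k$ alone. Its velocity error is at most $1+k\le\epsilon_v$. Applying the construction to $M(\ell\,\cdot)$, with $\ell$ a suitable multiple of $\epsilon_p$, then gives the remaining bound by Remark 1.

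Write $q_\perp=(q_2,\dots,q_n)$ and $\omega(q)=\sqrt{1+\|q_\perp\|^2}$. Let $z$ be a minimizing geodesic of the complete metric $\omega^2M$ from $0$ to $X\mathbf i$, parametrized by its $M$-arclength $\lambda$. Then $\|z'\|\le1$ and $\|Mz'\|\le k$. The geodesic equation reads
$$\tau_M[z]=\nabla\log\omega-(\nabla\log\omega\cdot z')\,Mz',$$
so $\|\tau_M[z]\|\le1+k$.

Consider an excursion of $z$ into $\{\|q_\perp\|>k\}$. Let $H'$ be its maximal distance from the axis, and let $D$ be the absolute difference of the first coordinates of its endpoints. Its $\omega^2M$-length is at least
$$\int\|z_\perp\|\,\|dz\|\ge kD+(H'-k)^2 .$$
The detour along the axis has length at most $kD+2k^2\sqrt{1+k^2}$. By minimality, $\|z_\perp\|\le H$ for some $H$ depending only on $k$.

The same detour between two arbitrary points of $z$ gives
$$|\lambda-\lambda'|\le k\,|z_1(\lambda)-z_1(\lambda')|+B,\qquad B=2kH\sqrt{1+H^2}. \tag{10}$$
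Define the nonnegative $k$-Lipschitz function
$$\Lambda(x)=\min_\lambda\big\{\lambda+k|x-z_1(\lambda)|\big\},\qquad0\le x\le X .$$
For each $x$, choose $\lambda_x$ with $z_1(\lambda_x)=x$. By (10), $\lambda_x-B\le\Lambda(x)\le\lambda_x$. In particular, $\Lambda$ takes values in the parameter interval of $z$.

For $0\le t\le X-1$, set
$$\lambda(t)=\int_t^{t+1}\Lambda(x)\,dx,\qquad q(t)=z(\lambda(t)).$$
Then $|\dot\lambda|\le k$, $|\ddot\lambda|\le2k$ and $|\lambda(t)-\lambda_t|\le B+k$. It follows that
$$\|\dot q\|\le k,\qquad\|q(t)-t\,\mathbf i\|\le B+k+H,$$
and
$$\|\tau_M[q]\|=\|\dot\lambda^2\tau_M[z]+\ddot\lambda Mz'\|\le k^2(3+k).$$
Letting $X\to\infty$ as in Remark 2 completes the proof. ∎

## References

[1] C. S. Kashyap, P. Jagtap, and J. Keshavan, "Tracking control of Euler-Lagrangian systems with prescribed state, input, and temporal constraints," arXiv:2503.01866, 2025.

[2] P. K. Mishra and P. Jagtap, "Approximation-free control for unknown systems with performance and input constraints," arXiv:2304.11198, 2023.

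[3] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler-Lagrange systems under input constraints," arXiv:2507.01426, 2025.

[4] C. S. Kashyap and J. Keshavan, "Derivative-free generalized multivariable super-twisting control for constrained Euler-Lagrange systems," arXiv:2609.34379, 2026.

[5] K. G. Shin and N. D. McKay, "Minimum-time control of robotic manipulators with geometric path constraints," *IEEE Transactions on Automatic Control*, vol. 30, no. 6, pp. 531–541, 1985.

[6] K. G. Shin and N. D. McKay, "Selection of near-minimum time geometric paths for robotic manipulators," *IEEE Transactions on Automatic Control*, vol. 31, no. 6, pp. 501–511, 1986.

[7] H. M. Morse, "A fundamental class of geodesics on any closed surface of genus greater than one," *Transactions of the American Mathematical Society*, vol. 26, pp. 25–60, 1924.

[8] G. A. Hedlund, "Geodesics on a two-dimensional Riemannian manifold with periodic coefficients," *Annals of Mathematics*, vol. 33, pp. 719–739, 1932.

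[9] K. Khanin, D. Khmelev, and A. Sobolevskii, "On the velocities of Lagrangian minimizers," *Moscow Mathematical Journal*, vol. 5, no. 1, pp. 157–169, 2005.

[10] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[11] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Communications on Pure and Applied Mathematics*, vol. 14, pp. 415–426, 1961.

[12] F. John, "Rotation and strain," *Communications on Pure and Applied Mathematics*, vol. 14, pp. 391–413, 1961.

[13] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *International Journal of Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.
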